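\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\pagestyle{headings}
\mainmatter

\title{Three Halves is the Approximation Threshold for Planar Correlation Clustering Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Threshold for Planar Correlation Clustering Energies}
\institute{}
\maketitle

\begin{abstract}
We determine how well the correlation clustering energy of a planar graph can be
approximated. Yarkony, Ihler and Fowlkes showed that the best 2-coloring is
within a factor $3/2$ of the best clustering. We strengthen their inequality so
that it holds against the cycle relaxation, and we prove that no polynomial-time
algorithm has a better guarantee unless P${}={}$NP. It is NP-hard to tell optimal
energy $-3$ from $-2$, even in planar graphs of maximum degree three with weights
$\pm1$. Under the exponential time hypothesis, beating $3/2$ cannot be done in
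time $2^{o(\sqrt n)}$, although time $2^{O(\sqrt n)}$ suffices for an exact
solution. Without any complexity assumption, a linear relaxation with a fixed gap
below $3/2$ needs $2^{\Omega(n^{1/4})}$ inequalities.
\end{abstract}

\section{Introduction}

We study the problem of partitioning a planar graph, with edge weights of both
signs, so that the total weight of the edges between different parts is as small
as possible. This is the energy form of correlation clustering~\cite{BBC}. In
image segmentation the vertices are superpixels and the weights are log-odds
against the presence of a boundary~\cite{Andres,YIF}. Leaving the image in one
piece has energy zero, so the energy measures how much a segmentation gains over
the trivial one.

Exact minimization is NP-hard in planar graphs, as shown by Bachrach et
al.~\cite{Bachrach} and by Voice et al.~\cite{Voice}; see Guo and
Zhang~\cite{GuoZhang} for weights $\pm1$. With only two labels, the problem
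reduces to weighted matching~\cite{Hadlock,Barahona}. Yarkony, Ihler and
Fowlkes~\cite[Proposition 1]{YIF} related the optimal energy $CC^\star$ to the
optimal two-label energy $CC_2^\star$ by
\begin{equation}\label{eq:yif}
0\ \geq\ CC_2^\star\ \geq\ CC^\star\ \geq\ \tfrac32\, CC_2^\star .
\end{equation}
This gives an approximation algorithm with factor $3/2$. They also used matching
to solve a linear programming (LP) relaxation, which was almost always tight in
their experiments.

A triangle of negative edges shows that the constant in (\ref{eq:yif}) is right
for 2-colorings, but it says nothing about other algorithms. Later work might
suggest that one can do much better. Klein, Mathieu and Zhou~\cite{KMZ} gave a
polynomial-time approximation scheme for minimizing disagreements in planar
graphs, and Fox-Epstein et al.~\cite{FLM} gave one for maximizing agreements.
These objectives differ from the energy (or its negative) by an additive constant
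that can be far larger than $|CC^\star|$, so neither scheme gives a
multiplicative guarantee for the energy. To our knowledge $3/2$ has remained the
best such guarantee, and an approximation scheme had not been ruled out.

In this paper we close this gap. We first sharpen (\ref{eq:yif}) by placing the
LP bound inside it, with a smaller constant for certain sign patterns
(Proposition~\ref{prop:lp}). Our main result is that the general constant cannot
be improved: it is NP-hard to decide at which end of the interval
$[\frac32CC_2^\star,\,CC_2^\star]$ the optimum lies (Theorem~\ref{thm:main}).
The same construction shows that no LP of polynomial size has a worst-case gap
bounded below $3/2$ (Theorem~\ref{thm:size}). The main new ingredient is a planar
gadget that moves a bit across three adjacent segments while keeping their labels
distinct.

\section{Clustering Energies}

Let $G=(V,E)$ be a graph with $n$ vertices and rational edge weights $\theta$. A
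labeling $L$ of $V$ defines a {\em clustering vector} $X$ by
$X_{uv}=[L_u\neq L_v]$, and its energy is $\theta^TX$. Following~\cite{YIF}, we
write $CC^\star$ for the least energy of any labeling and $CC_k^\star$ for the
least energy with at most $k$ labels. Both are at most zero. An algorithm has
{\em factor} $\rho\geq1$ if its output always has energy at most $CC^\star/\rho$.
For a vector $z$ and an edge set $F$, we put $z(F)=\sum_{e\in F}z_e$.

No labeling cuts exactly one edge of a cycle. Hence $CC^\star$ is at least the
{\em cycle bound}
\[
LB=\min\bigl\{\theta^Tz:\ z\in[0,1]^E,\ \ z_f\leq z(C\setminus\{f\})
\text{ for all cycles $C$ and $f\in C$}\bigr\}.
\]
In a planar graph the feasible region is the intersection of the cut cone with
the unit cube~\cite{BM}, so $LB$ is the bound optimized in~\cite{YIF}. The
feasible vectors are also exactly the restrictions to $E$ of the pseudometrics on
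$V$ with values in $[0,1]$, as one sees by truncating shortest-path distances at
1. Thus $LB$ is the value of an LP of polynomial size.

\section{Colorings and the Cycle Bound}

Call a cycle {\em odd} if it has an odd number of negative edges. We use the fact
that planar signed graphs are weakly bipartite. This means that every vertex of
the polyhedron
\begin{equation}\label{eq:cover}
\{y\in\mathbb{R}^E:\ y\geq0,\ \ y(C)\geq1\text{ for all odd cycles }C\}
\end{equation}
is the indicator vector of an edge set meeting all odd cycles. It is a classical
special case of Guenin's theorem~\cite{Guenin}. We combine it with a scaling
argument like the one in Wolsey's analysis of Christofides'
algorithm~\cite{Wolsey}.

\begin{proposition}\label{prop:lp}
Let $G$ be planar. Let $g\geq3$ be an odd integer such that each odd cycle has
either one negative edge or at least $g$ of them. Then
\[
0\ \geq\ CC_2^\star\ \geq\ CC^\star\ \geq\ LB\ \geq\ \frac{g}{g-1}\,CC_2^\star .
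\]
In particular, $LB\geq\frac32CC_2^\star$ for every weighted planar graph.
\end{proposition}
\begin{proof}
Only the last inequality needs proof. Let $N$ be the set of negative edges, let
$z$ attain $LB$, and put $\alpha=(g-1)/g$. Define $y_e=1-\alpha z_e$ for $e\in N$
and $y_e=\alpha z_e$ otherwise. If $f$ is the only negative edge of a cycle $C$,
then
\[
y(C)=1+\alpha\bigl(z(C\setminus\{f\})-z_f\bigr)\geq1.
\]
If $C$ has at least $g$ negative edges, then $y(C)\geq g(1-\alpha)=1$. So $y$
lies in (\ref{eq:cover}), and some set $D$ meeting all odd cycles satisfies
$\sum_{e\in D}|\theta_e|\leq\sum_e|\theta_e|y_e$.

Since $G-D$ has no odd cycle, it has a 2-labeling that cuts exactly its negative
edges. Evaluating this labeling in $G$ gives
\[
CC_2^\star\ \leq\ \theta(N)+\sum_{e\in D}|\theta_e|
\ \leq\ \theta(N)+\sum_e|\theta_e|y_e\ =\ \alpha\,\theta^Tz .
\]
Finally, $g=3$ satisfies the hypothesis in every graph. \qed
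\end{proof}

A cycle of $g$ edges of weight $-1$ shows that the constant is sharp for each
$g$. For the gap of the relaxation, consider the smallest odd
wheel~\cite{ChopraRao}. Let $W$ be $K_4$ with weight $-1$ on one triangle and
$+1$ on the three spokes. If the triangle has one, two or three labels, then the
least energy is $0$, $-1$ or $-1$ respectively. So $CC^\star=CC_2^\star=-1$.
Taking $z=1$ on the triangle and $z=\frac12$ on the spokes, and using
Proposition~\ref{prop:lp}, we get $LB=-\frac32$.

\begin{corollary}\label{cor:gap}
The largest value of $LB/CC^\star$ over planar instances with $CC^\star<0$ is
exactly $3/2$.
\end{corollary}

\section{Building Planar Energies}\label{sec:systems}

We now construct hard instances. When discussing a labeling, we use the same
letter for a vertex and its label. A {\em constraint} on three distinct vertices
is a condition $w\in\{u,v\}$. Its {\em penalty} is
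\[
X_{wu}+X_{wv}-X_{uv}.
\]
The penalty is $0$ if the constraint holds, $1$ if the three labels are distinct,
and $2$ if $u=v\neq w$.

To keep the constraints planar, we generate them by editing a {\em row}, which is
a sequence of distinct vertices. The initial row consists of three
{\em terminals}. A {\em move} does one of two things:
\begin{itemize}
\item it inserts a new vertex between two consecutive vertices of the row; or
\item it removes from the row a vertex that is neither first nor last.
\end{itemize}
A move may also impose one constraint on the inserted or removed vertex and its
two neighbors in the row, with any of the three in the role of $w$. A removed
vertex remains subject to the constraints in which it appears.

We call a sequence of moves a {\em system}. A {\em solution} is a labeling, with
any number of labels, that satisfies all constraints and gives the terminals
distinct labels.

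\begin{lemma}\label{lem:graph}
From a system with $t$ moves one can construct in polynomial time a simple planar
graph with at most $6(t+1)$ vertices, maximum degree three and weights $\pm1$,
such that $CC_2^\star\geq-2$ and the following holds. If the system has a
solution then $CC^\star=-3$. Otherwise $CC^\star\geq-2$.
\end{lemma}
\begin{proof}
We first tile a disc with triangles, starting with one triangle on the terminals.
The boundary of the disc will always consist of the current row and an edge
joining its ends. An insertion glues a new triangle along one edge of the row. A
removal glues a new triangle along two consecutive edges of the row. Both
operations preserve the description of the boundary, and each move gets its own
tile. The tiling may have parallel edges, but it serves only as a guide for
drawing the graph.

Inside the first tile, draw a triangle on three fresh vertices, one near each
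corner, with all weights $-1$. Do the same inside each tile whose move imposes a
constraint, using the coefficients $+1,+1,-1$ of the penalty as weights. Now let
$v$ be a vertex of the tiling, and list the fresh vertices near $v$ in their
order around $v$. Draw a path around $v$ with one new vertex for each of them,
and join corresponding vertices. This makes a tree $T_v$, whose edges get weight
$+1$. The triangles and trees form the required simple plane graph.

The energy of a labeling is a sum of integer terms. The first triangle
contributes $-3$ if its labels are distinct and at least $-2$ otherwise. Every
other triangle contributes a nonnegative penalty, and every tree edge contributes
0 or 1. So the energy is at least $-3$, and at least $-2$ with two labels. It
equals $-3$ exactly when each tree $T_v$ has a single label and these labels form
a solution. \qed
\end{proof}

We will use two further properties that are clear from this proof. Any labeling
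of the system with distinct terminals gives a labeling of the graph whose energy
is $-3$ plus the sum of the penalties. Also, setting the three weights of a
constraint's triangle to zero has the effect of omitting that constraint.

\section{Moving Bits Across Three Segments}

Every constraint is satisfied by a constant labeling, and a system asks for
distinct labels in only one place. We therefore carry the three terminal labels
through the whole construction. Each gadget assumes that it receives these labels
and guarantees that it passes them on.

This induction is in the spirit of the chained switches of Fortune, Hopcroft and
Wyllie~\cite{FHW}. In the planar dual, our problem resembles finding disjoint
paths under weights that have no negative cycle. Schlotter and
Seb\H{o}~\cite{SS} proved that problem hard in general graphs. The design of
{\sc Write} below was suggested by the failure of Menger's theorem in bidirected
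graphs~\cite{Bowler}. The proofs do not depend on any of these results.

\subsection{The switch}

A {\em tape} is a row of the form
\[
a_0\;x_1\;a_1\cdots x_i\;a_i\quad b\quad c_j\;y_j\cdots c_1\;y_1\;c_0
\qquad(i,j\geq0).
\]
We call $b$ the {\em head}, the $x$'s and $y$'s {\em cells}, and the $a$'s and
$c$'s {\em spacers}. The initial row is a tape without cells. A labeling is
{\em standard} on a tape if the left spacers have label 1, the head has label 2
and the right spacers have label 3. A cell is {\em on} if its label is 2, and
{\em blank} if it has the label of the spacers on its side. A cell may be neither
on nor blank.

\begin{figure}[t]
\centering\small
\fbox{
\begin{tabular}{cc}
$\begin{array}[t]{r@{\quad}l@{\quad}l}
\multicolumn{3}{l}{\textbf{Split}}\\
 & a\,b\,c & \\
\text{S1} & a\,s\,b\,c & s\in\{a,b\}\\
\text{S2} & a\,s\,b\,t\,c & t\in\{b,c\}\\
\text{S3} & a\,s\,t\,c & b\in\{s,t\}\\
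\text{S4} & a\,s\,d\,t\,c & d\in\{s,t\}\\
\text{S5} & a\,u\,s\,d\,t\,c & a\in\{u,s\}\\
\text{S6} & a\,u\,d\,t\,c & d\in\{u,s\}\\
\text{S7} & a\,u\,d\,t\,v\,c & c\in\{t,v\}\\
\text{S8} & a\,u\,d\,v\,c & d\in\{t,v\}\\
\text{S9} & a\,u\,p\,d\,v\,c & u\in\{p,d\}\\
\text{S10} & a\,u\,p\,v\,c & v\in\{p,d\}\\[4pt]
\multicolumn{3}{l}{\textbf{Read}\text{ (right side)}}\\
 & p\,v\,c\,y\,c' & \\
\text{R1} & p\,v\,y\,c' & v\in\{c,y\}\\
\text{R2} & p\,v\,c' & \text{none}
\end{array}$
&
$\begin{array}[t]{@{\quad}r@{\quad}l@{\quad}l}
\multicolumn{3}{l}{\quad\textbf{Write}\text{ (right side)}}\\
 & p\,v\,c & \\
\text{W1} & p\,m\,v\,c & v\in\{p,m\}\\
\text{W2} & p\,m\,v\,y\,c & c\in\{v,y\}\\
\text{W3} & p\,m\,y\,c & \text{none}\\
\text{W4} & p\,m\,c'\,y\,c & y\in\{m,c'\}\\
\text{W5} & p\,v'\,m\,c'\,y\,c & v'\in\{p,m\}\\
\text{W6} & p\,v'\,c'\,y\,c & v'\in\{m,c'\}\\[4pt]
\multicolumn{3}{l}{\quad\textbf{Join}}\\
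 & a'\,u'\,p\,v'\,c' & \\
\text{J1} & a'\,u'\,v'\,c' & p\in\{u',v'\}\\
\text{J2} & a'\,u'\,b'\,v'\,c' & \text{none}\\
\text{J3} & a'\,b'\,v'\,c' & u'\in\{a',b'\}\\
\text{J4} & a'\,b'\,c' & v'\in\{b',c'\}
\end{array}$
\end{tabular}}
\caption{The parts of a switch. Each block begins with a segment of the row. Each
numbered line is one move, and shows the resulting segment and the constraint
imposed. After {\sc Read}, $v'$ is another name for $v$.\label{fig:switch}}
\end{figure}

A {\em switch} turns one tape into another using the moves in
Figure~\ref{fig:switch}. It has four steps.
\begin{enumerate}
\item Apply {\sc Split} to the head and its neighbors $a=a_i$ and $c=c_j$.
\item On the right side, apply either {\sc Read}, which consumes the nearest cell
$y$, or {\sc Write}, which creates a cell $y$.
\item On the left side, apply the mirror image of either {\sc Read} or
{\sc Write}, with $a,a',u,u',x$ in place of $c,c',v,v',y$. A left {\sc Write} has
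its own vertex $m$.
\item Apply {\sc Join}. The new head is $b'$.
\end{enumerate}

\begin{lemma}\label{lem:split}
Suppose $(a,b,c)=(1,2,3)$. The constraints of {\sc Split} force $(u,p,v)$ to be
$(2,3,3)$ or $(1,1,2)$. Both outcomes can be realized with labels in $\{1,2,3\}$.
\end{lemma}
\begin{proof}
By S1--S3, the pair $(s,t)$ is $(2,2)$, $(1,2)$ or $(2,3)$.

If $(s,t)=(2,2)$, then S4, S5 and S7 give $d=2$, $u=1$ and $v=3$. Now S9 requires
$p=1$ and S10 requires $p=3$, which is impossible.

If $(s,t)=(1,2)$, then S7 gives $v=3$. By S4 and S8 we have
$d\in\{1,2\}\cap\{2,3\}$, so $d=2$. Then S6 gives $u=2$ and S10 gives $p=3$. The
remaining constraints S5 and S9 hold.

If $(s,t)=(2,3)$, then S5 gives $u=1$. By S4 and S6 we have $d=2$. Then S8 gives
$v=2$ and S9 gives $p=1$. The remaining constraints S7 and S10 hold. \qed
\end{proof}

So the pattern $1,2,3$ appears intact on either $a,u,p$ or $p,v,c$, and the other
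triple is constant. We call the side with the pattern {\em active}.

\begin{lemma}\label{lem:switch}
Apply a switch to a tape with a standard labeling.
\begin{enumerate}
\item[(i)] Every extension of the labeling that satisfies the constraints of the
switch is standard on the new tape. If the active side reads, the cell it reads
is on. If the active side writes, the cell it writes is blank.
\item[(ii)] Choose a side to be active, and declare each written cell on or
blank. If the chosen side meets the condition on its cell in (i), then an
extension with new labels in $\{1,2,3\}$ realizes these choices and satisfies all
constraints of the switch.
\end{enumerate}
\end{lemma}
\begin{proof}
Reflecting the row and exchanging labels 1 and 3 interchanges the two outcomes of
Lemma~\ref{lem:split} and preserves the constraints of {\sc Join}. We may
therefore assume that the right side is active, so $(a,u,p,v,c)=(1,1,1,2,3)$.

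(i) If the right side reads, R1 gives $y=2$. In this case $v'=v=2$, and $c'=3$
because $c'$ is an old spacer. If the right side writes, W1 gives $m=2$, W2 gives
$y=3$, and W4 gives $c'=3$. Then W5 and W6 give $v'\in\{1,2\}\cap\{2,3\}$. In both
cases $(p,v',c')=(1,2,3)$.

Now J1 gives $u'=1$, J4 gives $b'=2$, and J3 gives $a'=1$. All spacers of the new
tape other than $a'$ and $c'$ were spacers on the same side of the old tape. So
the labeling is standard.

(ii) Use the labels found in (i) on the right side, and put $u'=a'=1$ and $b'=2$.
These satisfy the constraints of the right side and of {\sc Join}. If the left
side reads, then $u'=u$ and the old spacer $a'$ already have label 1, and the
constraint $u\in\{a,x\}$ holds. If the left side writes, its constraints are
\[
u\in\{p,m\},\quad a\in\{u,x\},\quad x\in\{m,a'\},\quad
u'\in\{p,m\},\quad u'\in\{m,a'\}.
\]
Give $x$ its prescribed label and put $m=x$. All five constraints hold, because
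$a=u=p=u'=a'=1$. \qed
\end{proof}

\subsection{Simulating programs}

A {\em program} is a fixed sequence of instructions acting on a list of bits. The
list is initially empty, and a cursor sits in one of its gaps or at one of its
ends. The instructions are as follows.
\begin{itemize}
\item {\sc Guess} inserts a new bit on each side of the cursor. The two bits are
$(0,1)$ or $(1,0)$.
\item {\sc Shift} moves the cursor past one bit, in a specified direction.
\item {\sc And} and {\sc Or} replace the two bits immediately to the right of the
cursor by their conjunction or disjunction.
\item {\sc Test} deletes the bit immediately to the right of the cursor. It
{\em passes} if this bit is 1.
\end{itemize}
A {\em run} is a choice of outcome for each {\sc Guess}. A run continues after a
failed test.

We translate a program into a system with $O(1)$ moves per instruction. Cells
stand for bits and the head stands for the cursor.
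\begin{itemize}
\item {\sc Guess} is a switch that writes on both sides.
\item {\sc Shift} is a switch that reads on the side toward which the cursor
moves and writes on the other side.
\item {\sc And} acts on the segment $c\,y\,c'\,y'\,c''$ following the head.
Remove $c'$ and insert a new cell $w$ between $y$ and $y'$, with no constraints.
Then remove $y$, imposing $w\in\{c,y\}$, and remove $y'$, imposing
$w\in\{y',c''\}$.
\item {\sc Or} makes the same four moves. Its only constraint is $w\in\{y,y'\}$,
imposed when $w$ is inserted.
\item {\sc Test} acts on the segment $b\,c\,y\,c'$. Remove $c$, imposing the
{\em test constraint} $b\in\{c,y\}$. Then remove $y$ with no constraint.
\end{itemize}

\begin{lemma}\label{lem:sim}
The system of a program has the following properties.
\begin{enumerate}
\item[(i)] Suppose a labeling has distinct terminals and satisfies all
constraints other than test constraints. Then some run passes every test whose
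constraint is satisfied.
\item[(ii)] For every run there is a 3-labeling with distinct terminals that
violates exactly the constraints of the failed tests, each with penalty 2.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Rename the labels so that the terminals are $1,2,3$. By induction, the
labeling is standard on every tape. Indeed, Lemma~\ref{lem:switch}(i) covers the
switches, and the other instructions create no new head or spacer. Define a run
by putting the bit 0 on the active side of each {\sc Guess}.

We claim that the bit of every cell that is on equals 1, and prove this by
induction on the instructions. In a {\sc Guess}, a cell that is on lies on the
inactive side, where the bit is 1. In a {\sc Shift}, if the written cell is on,
then the reading side is active, so the cell read is on. In an {\sc And}, $w=2$
forces $y=y'=2$ because $c=c''=3$. In an {\sc Or}, $w=2$ forces $y=2$ or $y'=2$.
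This proves the claim. Since $b=2$ and $c=3$, a satisfied test constraint forces
the tested cell to be on, so the test passes.

(ii) Label the terminals $1,2,3$. Make each cell on if its bit is 1 and blank
otherwise. In a {\sc Guess}, let the side with bit 0 be active. In a {\sc Shift},
let the reading side be active if the bit is 1, and the writing side otherwise.
Lemma~\ref{lem:switch} extends the labeling through each switch and keeps it
standard. The constraints of {\sc And} hold because $w=3$ or $w=y=y'=2$. The
constraint of {\sc Or} holds because a disjunction equals one of its arguments. A
passed test has $b=y=2$. A failed test has $b=2$ and $c=y=3$, which gives penalty
2. \qed
\end{proof}

Although the instructions act only on adjacent bits, they can evaluate any
formula in conjunctive normal form (CNF). The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:cnf}
From a CNF formula with $\ell$ occurrences of literals one can construct in
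polynomial time a program with $O(\ell^2)$ instructions. It has one {\em clause
test} for each clause, and its other tests are called {\em auxiliary}.
\begin{enumerate}
\item[(i)] If a run passes all auxiliary tests, then some assignment satisfies
every clause whose test the run passes.
\item[(ii)] For every assignment, some run passes all auxiliary tests and passes
exactly the clause tests of the satisfied clauses.
\end{enumerate}
\end{lemma}

\section{Hardness of Improving the Factor}

\begin{theorem}\label{thm:main}
Let $G$ be a simple planar graph of maximum degree three with weights $\pm1$,
such that $CC_2^\star=-2$ and $LB=-3$. It is NP-hard to distinguish the two cases
\[
CC^\star=CC_2^\star=-2\qquad\text{and}\qquad
CC^\star=CC_3^\star=\tfrac32\,CC_2^\star=-3 .
\]
Under the exponential time hypothesis, they cannot be distinguished in time
$2^{o(\sqrt n)}$.
\end{theorem}
\begin{proof}
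Take a 3-CNF formula with $\ell$ occurrences of literals. Form its program, the
system of that program, and the graph $G$ of that system. Then $G$ has
$O(\ell^2)$ vertices. By Lemmas~\ref{lem:sim} and~\ref{lem:cnf}, the system has a
solution if and only if the formula is satisfiable, and in that case it has a
solution with three labels. By Lemma~\ref{lem:graph}, a satisfiable formula gives
$CC^\star=CC_3^\star=-3$ and an unsatisfiable one gives $CC^\star\geq-2$.

It remains to arrange the stated values of $CC_2^\star$ and $LB$. We have
$CC_2^\star\geq-2$, so $LB\geq-3$ by Proposition~\ref{prop:lp}. Compute $LB$ in
polynomial time. If $LB=-3$, the same proposition gives $CC_2^\star=-2$, and we
output $G$. If $LB>-3$, the formula is unsatisfiable. We then output two disjoint
copies of the wheel $W$, which have $CC^\star=CC_2^\star=-2$ and $LB=-3$.

The exponential time hypothesis implies that 3-SAT has no algorithm running in
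time $2^{o(\ell)}$~\cite{IPZ}. Since $n=O(\ell^2)$, the last claim follows. \qed
\end{proof}

By (\ref{eq:yif}), matching yields a clustering of energy at most
$\frac23CC^\star$ and a lower bound that is at least $\frac32CC^\star$. Neither
guarantee can even be made strict.

\begin{corollary}\label{cor:main}
Unless P${}={}$NP, no polynomial-time algorithm does either of the following on
all planar instances with $CC^\star<0$:
\begin{enumerate}
\item[(a)] find a clustering of energy less than $\frac23CC^\star$;
\item[(b)] find a number $B$ with $\frac32CC^\star<B\leq CC^\star$.
\end{enumerate}
Under the exponential time hypothesis, neither can be done in time
$2^{o(\sqrt n)}$.
\end{corollary}
\begin{proof}
On the instances of Theorem~\ref{thm:main}, the energy in (a) is below $-2$
exactly when $CC^\star=-3$. The number in (b) exceeds $-3$ exactly when
$CC^\star=-2$. \qed
\end{proof}

The time bound is tight up to the constant in the exponent. Four labels suffice
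in a planar graph, so recursion on planar separators~\cite{LT} computes
$CC^\star$ with $2^{O(\sqrt n)}$ arithmetic operations.

The NP-hardness does not depend on the energy being small. Fix $\varepsilon>0$
and take $k=n_0^{\lceil1/\varepsilon\rceil}$ disjoint copies of an instance with
$n_0$ vertices. The two cases become $CC^\star=-2k$ and $CC^\star=-3k$, where
$k\geq n^{1-\varepsilon}$.

It also holds for the 4-connected pixel grid with weights in $\{-1,0,1\}$. A
planar graph of maximum degree three can be drawn, in polynomial time, in a grid
of polynomial size with its edges as internally disjoint paths~\cite{Valiant}.
Put $\theta_e$ on one edge of the path for $e$, put $+1$ on the rest of that
path, and put 0 on unused grid edges. Given the labels of its ends, the least
energy of the path is $\theta_eX_e$. So $CC^\star$ is unchanged.

\section{Lower-bounding the Size of Linear Programs}

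One could try to tighten the cycle bound by adding variables and constraints. A
{\em relaxation of size $r$} for a graph $G$ is a polyhedron
\[
Q=\{z\in\mathbb{R}^E:\ Az+By\leq d\text{ for some }y\}
\]
that is defined by $r$ inequalities and contains all clustering vectors. It may
depend on $G$ in any way, but not on the weights. It has {\em gap at most} $\rho$
if $\theta^Tz\geq\rho\,CC^\star(\theta)$ for all $z\in Q$ and all
$\theta\in\{-1,0,1\}^E$. By Proposition~\ref{prop:lp}, every planar graph has a
relaxation of polynomial size with gap at most $3/2$.

We use the following strengthening, by Braun and Pokutta~\cite[Theorems 2.8
and 3.1]{BP}, of Rothvoss's theorem on the matching polytope~\cite{Rothvoss}. Fix
$0<\varepsilon<1$ and let $k$ be even. Let $U$ range over the vertex sets of odd
size in $K_k$, let $M$ range over the perfect matchings of $K_k$, and let
$\delta(U)$ be the set of edges leaving $U$. Then the matrix
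\begin{equation}\label{eq:slack}
S_{U,M}=|M\cap\delta(U)|-1+\varepsilon
\end{equation}
has nonnegative rank $2^{\Omega(k)}$.

\begin{theorem}\label{thm:size}
Fix $1\leq\rho<3/2$. For infinitely many $n$ there is a planar graph with $n$
vertices and maximum degree three for which every relaxation with gap at most
$\rho$ has size $2^{\Omega(n^{1/4})}$.
\end{theorem}
\begin{proof}
Take a Boolean variable $\xi_e$ for each edge of $K_k$. A circuit of size
$O(k^2)$ checks whether $\xi$ is a perfect matching. Introducing a variable for
each gate gives a CNF formula with $O(k^2)$ occurrences of literals, whose
satisfying assignments project exactly onto the perfect matchings. Add the unit
clause $\neg\xi_e$ for every $e$. Let $G$ be the graph of the resulting formula,
built through Lemmas~\ref{lem:cnf}, \ref{lem:sim} and~\ref{lem:graph}. It has
$n=O(k^4)$ vertices.

For a set $U$ of odd size, define $\theta^U$ from the weights of $G$ as follows.
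For each $e\notin\delta(U)$, set to zero the triangle of the clause test for the
added clause $\neg\xi_e$. By Lemmas~\ref{lem:sim}(i) and~\ref{lem:cnf}(i), a
labeling of energy $-3$ would give a perfect matching disjoint from $\delta(U)$.
There is no such matching, so $CC^\star(\theta^U)\geq-2$.

For a perfect matching $M$, the corresponding assignment violates only the added
clauses $\neg\xi_e$ with $e\in M$. Lemmas~\ref{lem:cnf}(ii)
and~\ref{lem:sim}(ii) give a clustering vector $X^M$, independent of $U$, with
\[
(\theta^U)^TX^M=-3+2\,|M\cap\delta(U)| .
\]
Hence $(\theta^U)^TX^M+2\rho=2S_{U,M}$, where $\varepsilon=\rho-\frac12$ lies in
$[\frac12,1)$.

We finish with Yannakakis's factorization argument~\cite{Yannakakis}. Let $Q$
have size $r$ and gap at most $\rho$. The function $(\theta^U)^Tz+2\rho$ is
nonnegative on the nonempty set $Q$. By Farkas' lemma, there are $\mu_0^U\geq0$
and $\mu^U\in\mathbb{R}^r_{\geq0}$ such that, for all $z$ and $y$,
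\[
(\theta^U)^Tz+2\rho=\mu_0^U+(\mu^U)^T(d-Az-By).
\]
For each $M$, choose $y^M$ with $AX^M+By^M\leq d$. Substituting $(X^M,y^M)$ shows
that the matrix (\ref{eq:slack}) has nonnegative rank at most $r+1$. Therefore
$r\geq2^{\Omega(k)}\geq2^{\Omega(n^{1/4})}$. \qed
\end{proof}

\section{Conclusion}

We have shown that $3/2$ is the exact approximation threshold for the correlation
clustering energy of planar graphs, for polynomial-time algorithms if
P${}\neq{}$NP and for linear programs of polynomial size unconditionally. The
optimal 2-coloring attains this factor, even when it is measured against the
cycle bound. Any explanation of the much smaller gaps seen on natural images must
therefore use properties of the instances beyond planarity, bounded degree and
bounded weights.

\begin{thebibliography}{99}
\bibitem{BBC} Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Machine
Learning 56 (2004)
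\bibitem{Andres} Andres, B., Kappes, J.H., Beier, T., K\"othe, U., Hamprecht,
F.A.: Probabilistic image segmentation with closedness constraints. In: ICCV
(2011)
\bibitem{YIF} Yarkony, J., Ihler, A., Fowlkes, C.C.: Fast planar correlation
clustering for image segmentation. In: ECCV (2012). arXiv:1208.0378
\bibitem{Bachrach} Bachrach, Y., Kohli, P., Kolmogorov, V., Zadimoghaddam, M.:
Optimal coalition structure generation in cooperative graph games. In: AAAI
(2013)
\bibitem{Voice} Voice, T., Polukarov, M., Jennings, N.R.: Coalition structure
generation over graphs. J. Artif. Intell. Res. 45 (2012)
\bibitem{GuoZhang} Guo, H., Zhang, X.: Approximating spin systems on planar
graphs. arXiv:2608.06172 (2026)
\bibitem{Hadlock} Hadlock, F.: Finding a maximum cut of a planar graph in
polynomial time. SIAM J. Comput. 4 (1975)
\bibitem{Barahona} Barahona, F.: On the computational complexity of Ising spin
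glass models. J. Phys. A 15 (1982)
\bibitem{KMZ} Klein, P.N., Mathieu, C., Zhou, H.: Correlation clustering and
two-edge-connected augmentation for planar graphs. In: STACS (2015)
\bibitem{FLM} Fox-Epstein, E., Levin, R., Meierfrankenfeld, D.: PTAS for MAP
assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311
(2015)
\bibitem{BM} Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. 36
(1986)
\bibitem{Guenin} Guenin, B.: A characterization of weakly bipartite graphs. J.
Combin. Theory Ser. B 83 (2001)
\bibitem{Wolsey} Wolsey, L.A.: Heuristic analysis, linear programming and branch
and bound. Math. Program. Study 13 (1980)
\bibitem{ChopraRao} Chopra, S., Rao, M.R.: The partition problem. Math. Program.
59 (1993)
\bibitem{FHW} Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph
homeomorphism problem. Theoret. Comput. Sci. 10 (1980)
\bibitem{SS} Schlotter, I., Seb\H{o}, A.: Odd paths, cycles and $T$-joins:
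connections and algorithms. Preprint (2022)
\bibitem{Bowler} Bowler, N., Ghorbani, E., Gut, F., Jacobs, R.W., Reich, F.:
Menger's theorem in bidirected graphs. Preprint (2023)
\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly
exponential complexity? J. Comput. Syst. Sci. 63 (2001)
\bibitem{LT} Lipton, R.J., Tarjan, R.E.: Applications of a planar separator
theorem. SIAM J. Comput. 9 (1980)
\bibitem{Valiant} Valiant, L.G.: Universality considerations in VLSI circuits.
IEEE Trans. Comput. 30 (1981)
\bibitem{BP} Braun, G., Pokutta, S.: The matching problem has no fully-polynomial
size linear programming relaxation schemes. arXiv:1403.6710
\bibitem{Rothvoss} Rothvoss, T.: The matching polytope has exponential extension
complexity. J. ACM 64 (2017)
\bibitem{Yannakakis} Yannakakis, M.: Expressing combinatorial optimization
problems by linear programs. J. Comput. Syst. Sci. 43 (1991)
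\bibitem{Lichtenstein} Lichtenstein, D.: Planar formulae and their uses. SIAM J.
Comput. 11 (1982)
\bibitem{HD} Hearn, R.A., Demaine, E.D.: PSPACE-completeness of sliding-block
puzzles and other problems through the nondeterministic constraint logic model of
computation. Theoret. Comput. Sci. 343 (2005)
\end{thebibliography}

\section*{Appendix A: Programs for Boolean formulas}

Here we prove Lemma~\ref{lem:cnf}. We need to copy bits and to exchange adjacent
bits. As in the crossovers for planar satisfiability~\cite{Lichtenstein} and
constraint logic~\cite{HD}, we guess the outputs and then check them locally.

Let $f$ be a monotone map between bit strings of fixed lengths. A piece of a
program, acting on consecutive bits, {\em implements} $f$ if two conditions hold
for every input $x$:
\begin{itemize}
\item some run passes all its tests and outputs $f(x)$;
\item every run that passes all its tests has output at most $f(x)$ in each
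coordinate.
\end{itemize}
By monotonicity, a composition of implementations implements the composed map.
{\sc And} and {\sc Or} implement conjunction and disjunction. We leave the
{\sc Shift} instructions implicit in the next two constructions, each of which
has constant length.

\medskip
\noindent\textbf{Copying.} Immediately to the right of a bit $x$, apply
{\sc Guess} twice. The list becomes
\[
x,\ \bar y_2,\ \bar y_1,\ y_1,\ y_2 ,
\]
where a bar denotes negation. Use {\sc And} and {\sc Or} to replace the first
three bits by $x\vee(\bar y_2\wedge\bar y_1)$, and test this bit. The test passes
exactly when $y_1\leq x$ and $y_2\leq x$. This implements $x\mapsto(x,x)$.

\medskip
\noindent\textbf{Exchanging.} Immediately to the right of two bits $x,y$, apply
{\sc Guess} twice. The list becomes
\[
x,\ y,\ r,\ s,\ \bar s,\ \bar r .
\]
We want to check that $\bar s\leq y$ and $\bar r\leq x$, which means that
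$(x\vee r)\wedge(y\vee s)=1$. Put
$h=(x\wedge y)\vee(y\wedge r)\vee(r\wedge s)$. By distributivity,
\[
(x\vee r)\wedge(y\vee s)\ =\ h\vee(x\wedge s)\ =\ (x\vee h)\wedge(h\vee s).
\]
This function of the first four bits is implemented by copying, {\sc And} and
{\sc Or} on adjacent bits:
\begin{align*}
(x,y,r,s)&\mapsto(x,x,y,y,r,r,s,s)
\mapsto(x,\ x\wedge y,\ y\wedge r,\ r\wedge s,\ s)\\
&\mapsto(x,h,s)\mapsto(x,h,h,s)\mapsto(x\vee h)\wedge(h\vee s).
\end{align*}
Test the result, which leaves $(\bar s,\bar r)$. If all tests pass, this pair is
at most $(y,x)$. Choosing $r=\bar x$, $s=\bar y$ and exact copies passes all
tests and gives equality. This implements $(x,y)\mapsto(y,x)$.

\medskip
\noindent\textbf{The program.} The formula has at most $\ell$ variables. The
program has four stages.
\begin{enumerate}
\item Use one {\sc Guess} per variable to create bits for its two literals. The
outcomes define an assignment.
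\item Copy bits until there is one for each occurrence of a literal. The list now
has $O(\ell)$ bits.
\item Exchange adjacent bits until the occurrences in each clause are
consecutive, with the bits of unused literals at the right end.
\item For each clause, combine its bits by {\sc Or} and test the result. These
are the clause tests.
\end{enumerate}
The permutation in stage 3 depends only on the formula. Bubble sort realizes it
in $O(\ell)$ passes, each with $O(\ell)$ exchanges and cursor steps. The other
stages need $O(\ell)$ instructions, so the total is $O(\ell^2)$.

If all auxiliary tests pass, then each bit entering stage 4 is at most the value
of its literal under the assignment from stage 1. This proves part (i). For any
assignment, some run passes all auxiliary tests and makes each of these bits
equal to the value of its literal. This proves part (ii). \qed

\end{document}
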